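# Structure Learning and Markov Equivalence for Gradually Changing Contextual DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual directed acyclic graph (DAG) lets both its edges and its topological order depend on a context. We show that such variation, when gradual, can remove the exponential cost of structure learning. Suppose a d-separation oracle is available for $N$ DAGs on $p$ observed nodes, and that consecutive DAGs share some topological order and differ in at most $\Delta$ edges. We recover all $N$ Markov equivalence classes in time $N^2p^{O(\omega+\Delta)}$, where $\omega$ is at most the size of the largest clique present in *every* context. No context needs to be sparse and no mechanism needs to be invariant. The exponent must grow linearly in $\omega$, and dropping either condition on consecutive graphs makes the problem exponential. We also determine which edge directions are identified by continuity in the context. For finitely many regimes connected by single-edge changes, four rules forming a 2-SAT instance give a complete answer. With two-edge changes the question is coNP-complete.

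## 1 INTRODUCTION

Two obstacles limit the learning of a DAG from conditional independence. First, the graph is determined only up to Markov equivalence (Verma and Pearl, 1990). Second, finding its equivalence class can take exponentially many tests. The PC algorithm is exponential in the maximum degree (Spirtes et al., 2000). Franquesa Monés et al. (2026) reduce the cost to $p^{O(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. Exponential dependence on $s$ is unavoidable (Zhang et al., 2024).

Thompson et al. (2024) introduced contextual DAGs, in which
$$x=W(z)^\top x+\varepsilon \tag{1}$$
and the acyclic matrix $W(z)$ varies with a context $z$. Their neural estimator recovers such graphs well in simulations. Their paper leaves open what is identifiable and whether it can be recovered efficiently. A fixed DAG is a special case, so the contextual problem appears to be the harder one.

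This paper shows that variation helps with both obstacles. The reason is that a continuous weight must vanish before its edge can reverse. To see the effect on identification, consider three consecutive contexts:
$$\{1\to2,\ 2\to3\},\qquad\{1\to2,\ 2\to3,\ 1\to3\},\qquad\{1\to2,\ 1\to3\}.$$
None has a v-structure, so no edge can be oriented from any one of them. However, the first context shows that node 2 is not the sink of the triangle, and the third shows that node 1 is not. Hence $1\to3$ and $2\to3$ are identified.

To see the effect on computation, take a complete DAG with an unknown order, and delete and restore each of its edges in turn. In isolation, verifying that the first graph is complete requires all $\binom p2 2^{p-2}$ tests. We learn the whole sequence in polynomial time, although each graph lacks at most one edge.

There are three main results.

1. A deterministic algorithm learns any sequence in which consecutive DAGs share an order and differ in at most $\Delta$ edges. Its cost is exponential only in $\Delta$ and in the size of the cliques that never break (Theorem 1).
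2. The dependence on those cliques is optimal up to a constant factor in the exponent, and neither hypothesis can be dropped (Theorem 2).
3. For continuous contextual DAGs with finitely many regimes, the identified directions are computable in polynomial time under single-edge changes (Theorem 3). The problem is coNP-complete under two-edge changes (Theorem 4).

We assume throughout that there are no latent variables. The learning results concern exact independence answers at faithful contexts. We do not prove finite-sample rates or analyze neural network training.

## 2 CONTEXTUAL DAGS

### 2.1 Fixed DAG Problem

Let $V=\{1,\dots,p\}$. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants, counting a node as its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. We write $a\perp b\mid S$ for d-separation.

A *v-structure* is a pattern $a\to c\leftarrow b$ with $a,b$ nonadjacent. Any other common neighbor of a nonadjacent pair is a *noncollider* for that pair. Two DAGs have the same d-separations, and are called Markov equivalent, exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

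An edge is *compelled* if its direction is shared by all equivalent DAGs. The *essential graph* directs the compelled edges and leaves the rest undirected. It is computable in polynomial time from the skeleton and v-structures (Meek, 1995).

### 2.2 Contextual Learning Problem

Let $G_1,\dots,G_N$ be the DAGs at contexts $z_1,\dots,z_N$, and let $\Delta\geq1$. We call the sequence **$\Delta$-gradual** if, for every $t<N$,

- $G_t$ and $G_{t+1}$ have a common topological order, and
- their edge sets differ in at most $\Delta$ edges.

The common order may depend on $t$, so distant contexts can have unrelated orders.

The first condition arises whenever a continuous acyclic $W(z)$ is thresholded at a level $\kappa>0$. If $W(z)$ and $W(z')$ differ entrywise by at most $\kappa$, both thresholded graphs lie in the support of $W(z)$. Similarly, the simulations of Thompson et al. (2024) activate an edge $j\to k$ where $\|z-c_j\|_2-\|z-c_k\|_2>\phi$. In that design, contexts within distance $\phi/2$ share an order, and every pair of nodes is nonadjacent somewhere.

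A *test* asks whether $a\perp_t b\mid S$, meaning d-separation in $G_t$. It is a conditional independence test when the distribution at $z_t$ is Markov and faithful to $G_t$. The distributions at different contexts need not be related in any other way.

A **permanent clique** is a set of nodes that are pairwise adjacent in every $G_t$. Define
$$\omega:=\text{the largest size of a permanent clique with no edge compelled in }G_1.$$
In particular, $\omega\le2$ if no triangle is present in all contexts.

### 2.3 Contextual Equivalence Problem

Let $\mathcal Z\subseteq\mathbb R^m$ be connected. A contextual DAG $z\mapsto G(z)$ is **continuous** if each directed edge is present on an open subset of $\mathcal Z$. These are exactly the supports of continuous acyclic functions $W(z)$.

The *regimes* of $G$ are the connected components of the sets on which its skeleton is constant. We assume there are finitely many. Two regimes are *neighbors* if one meets the closure of the other.

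Let $\mathcal M(G)$ be the set of covariance functions generated by (1), where $W$ is continuous and supported within $G$, and the noise components are independent Gaussians with continuous positive variances.

**Proposition 1.** *Let $G$ and $G'$ be continuous contextual DAGs with finitely many regimes. Then $\mathcal M(G)=\mathcal M(G')$ if and only if $G(z)$ and $G'(z)$ are Markov equivalent for all $z$. Moreover, $G$ equals a fixed DAG $G_t$ on each regime $t$. The equivalent $G'$ correspond exactly to the choices of a DAG equivalent to each $G_t$ such that neighbors orient their shared edges alike.*

The proof is in Appendix A. An edge of $G_t$ is **identified** if every equivalent $G'$ gives it the same direction in regime $t$.

## 3 LEARNING ALGORITHM

The algorithm maintains undirected graphs $H_1,\dots,H_N$, initially complete. Write $\mathrm{ne}_t(v)$ for the neighbors of $v$ in $H_t$, and put $H_*=\bigcap_tH_t$.

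When a test separates an edge $ab$ of $H_t$, we delete that edge and store two sets. Dropping single nodes from the separator for as long as it still separates gives $S^t_{ab}$. Adding single nodes for as long as it still separates, and then including $a$ and $b$, gives $A^t_{ab}$. Each takes $O(p^2)$ tests. Lemma 1 in Appendix B shows that $S^t_{ab}\subseteq\mathrm{an}_t(a,b)$ and that $A^t_{ab}$ is ancestral.

### 3.1 Transporting Separations

The first two groups of tests spread known separations within and between contexts.

**(T1)** For each $ab\notin H_t$ and $y\notin S^t_{ab}\cup\{a,b\}$, test $y\perp_ta\mid S^t_{ab}$ and $y\perp_tb\mid S^t_{ab}$.

**(T2)** Consider each $s,t$ with $|s-t|=1$ and each ordered pair $(a,b)$ with $ab\in H_t\setminus H_s$. Among the sets $A^t_{\cdot\cdot}$ stored at context $t$, let $I$ be the intersection of those containing both $a$ and $b$, with $I=V$ if there are none. Let $U$ be the union of those not containing $b$.

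For each $Y\subseteq A^s_{ab}\setminus\{a,b\}$ with $|Y|\le\Delta$, start from $A^s_{ab}\setminus\{a,b\}$. Drop single nodes outside $Y$ for as long as $a$ and $b$ remain separated in $G_s$, and call the result $Z$. Test $a\perp_su\mid Z$ for every $u\notin Z\cup\{a\}$, and test
$$a\perp_tb\mid\big((Z\cap I)\cup U\big)\setminus\{a\}.\tag{2}$$

Once these tests delete nothing, every difference between $H_t$ and $H_{t+1}$ is a true change of skeleton (Lemma 2). This holds even though both graphs may still contain many false edges.

### 3.2 Listing Parent Sets

A triangle that breaks in another context rules out one of the four ways in which a parent set can meet a pair of nodes.

Let $x,y\in\mathrm{ne}_t(v)$ be distinct. An index $s$, possibly equal to $t$, is a **witness** for $(t,v,\{x,y\})$ if exactly one edge of the triangle $vxy$ is missing from $H_s$, and none is missing from $H_r$ for any other $r$ between $s$ and $t$ inclusive. The witness *forbids* a subset of $\{x,y\}$, as follows and symmetrically in $x,y$.

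| Missing edge | Condition | Forbidden subset |
|---|---|---|
| $xy$ | $v\in S^s_{xy}$ | $\{x,y\}$ |
| $xy$ | $v\notin S^s_{xy}$ | $\emptyset$ |
| $vx$ | $y\in S^s_{vx}$ | $\{x\}$ |
| $vx$ | $y\notin S^s_{vx}$ | $\{y\}$ |

A set $Q$ *obeys* the witness if $Q\cap\{x,y\}$ is not the forbidden subset.

We also record orientation information at the first context. Write $x\prec_1u$ if some stored $A^1_{ab}$ contains $x$ but not $u$. Let $\prec_2$ be the smallest transitive relation such that $x\prec_2u$ whenever some $w$ satisfies
$$wu\notin H_1,\qquad x\in S^1_{wu},\qquad\text{and}\qquad(w\prec_1x\ \text{ or }\ w\prec_2x).$$
Write $\prec$ for the union of the two relations, and put $C(u)=\{x\in\mathrm{ne}_1(u):x\prec u\}$.

For an integer $k\ge\Delta+1$, we form three kinds of lists.

- $\mathcal F(u)$ consists of the sets $Q$ with $C(u)\subseteq Q\subseteq\mathrm{ne}_1(u)$ that obey every witness for $(1,u,\cdot)$ and for which $(Q\setminus C(u))\cup\{u\}$ contains no $(k+1)$-clique of $H_*$.
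- $\mathcal P(v)$ consists of $\emptyset$ and, for all $u\in\mathrm{ne}_1(v)$ and $Q\in\mathcal F(u)$, the set
$$\mathrm{ne}_1(v)\cap\Big(Q\cup\{u\}\cup\{x\neq u:xu\notin H_1,\ v\notin S^1_{xu}\}\Big).\tag{3}$$
- $\mathcal L_t(v,P)$ consists of the sets $Q\subseteq\mathrm{ne}_t(v)$ that agree with $P$ on $\bigcap_{r\le t}\mathrm{ne}_r(v)$ and obey every witness $s\le t$ for $(t,v,\cdot)$.

The list $\mathcal P(v)$ proposes the first parent set of $v$, and $\mathcal L_t$ follows each proposal through the contexts. The witnesses found along the way make the list $\mathcal F(v)$ valid, so that it can generate proposals for later nodes. The forbidden subsets keep all the lists short by bounding their VC dimension.

To *probe* $(t,v,Q)$ is to test $x\perp_tv\mid Q\setminus\{x\}$ for all $x\in\mathrm{ne}_t(v)$.

**(T3)** For each $v$ and $P\in\mathcal P(v)$, probe $(1,v,P)$. Then probe $(t+1,v,Q\cup X)$ for all $t<N$, all $Q\in\mathcal L_t(v,P)$ and all $X\subseteq\mathrm{ne}_{t+1}(v)\setminus\mathrm{ne}_t(v)$.

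### 3.3 Complexity

Let $H_\circ$ consist of the edges of $H_*$ whose ends are unrelated by $\prec$.

> **Algorithm 1: Contextual structure learning**
>
> **Input:** the oracle and the bound $\Delta$.
>
> 1. Make every $H_t$ complete and set $k\gets\Delta+1$.
> 2. Run (T1), (T2) and (T3) in that order. At the first test that separates an edge of some $H_t$, delete the edge, store its two sets, and restart this step.
> 3. If $H_\circ$ has a $(k+1)$-clique, set $k\gets k+1$ and return to step 2.
>
> **Output:** for each $t$, the essential graph with skeleton $H_t$, in which an induced path $a-y-b$ is a v-structure exactly when $y\notin S^t_{ab}$.

**Theorem 1.** *Given $\Delta$ and the d-separation oracle of any $\Delta$-gradual sequence, Algorithm 1 returns the essential graph of every $G_t$. It uses $N^2p^{O(\omega+\Delta)}$ tests and time.*

The proof is in Appendix B. The algorithm is not told $\omega$, any topological order, or where the changes occur. For $N=\Delta=1$, it recovers the known $p^{O(s)}$ bound. For bounded $\Delta$ and no permanent triangle, it is polynomial however dense the graphs are.

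**Theorem 2.** *Let $p\ge3$. Consider randomized algorithms that recover all the skeletons with probability at least $2/3$, on sequences of length $N\le p^2$.*

*(a) For every integer $0\le j\le(p-2)/2$, learning 1-gradual sequences with $\omega\le2j+1$ requires at least $\binom{p-2}{j}$ tests in the worst case.*

*(b) If each step may insert, delete or reverse at most one edge, at least $2^{p-2}/p$ tests are required, even when $G_1$ is empty.*

*(c) The same bound holds when all graphs share an order and $G_1$ is empty, but $\Delta$ is unrestricted.*

The proof is in Appendix C. Thus, for $\Delta=1$, $N\le p^2$ and $3\le\omega\le\sqrt p$, the worst-case number of tests is $p^{\Theta(\omega)}$. Part (b) shows that small changes alone are not enough. The gain depends on edges vanishing before they reverse.

## 4 ORIENTATION RULES

We now combine the essential graphs of different regimes. A continuous contextual DAG is **stepwise** if any two regimes are joined by a chain of neighbors, each differing from the previous one in a single edge. Other pairs of neighbors may differ in several edges, as happens where two boundaries cross.

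Give each skeleton edge in each regime a Boolean variable for its direction. Let $\Phi$ be the conjunction of the following rules.

- **(R0)** Neighbors orient their shared edges alike.
- **(R1)** Every compelled edge of $G_t$ keeps its direction.
- **(R2)** If $c$ and $d$, possibly equal, are noncolliders for a nonadjacent pair $a,b$ in regime $t$, then $a\to c$ implies $d\to b$ in $t$.
- **(R3)** If $t$ is obtained from a neighbor $s$ by adding the single edge $ab$, and $c$ is a noncollider for $a,b$ in $s$, then $a\to c$ implies $a\to b$ in $t$.

The last two rules apply to both orderings of $a,b$. Every rule is a conjunction of clauses with at most two literals. The formula depends only on the essential graphs and the neighbor relation.

**Theorem 3.** *Let $G$ be a continuous, stepwise contextual DAG with finitely many regimes. An edge $a\to b$ of $G_t$ is identified if and only if $\Phi$ has no solution with $b\to a$ in regime $t$. Hence all identified edges can be computed from the essential graphs and the neighbor relation, in time polynomial in $p$ and the number of regimes.*

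The proof is in Appendix D. No bound on cliques is needed. A solution of $\Phi$ can contain directed cycles, and the main step is to show that they can be removed in all regimes at once.

For a scalar context, Theorems 1 and 3 combine directly. Suppose that $G$ is continuous and stepwise on an interval, that $z_1<\dots<z_N$ visit every regime, and that no triangle is permanent. The skeletons then reveal the neighbor relation, so all identified edges are recovered from the oracle in time polynomial in $N$ and $p$.

**Theorem 4.** *Given a continuous contextual DAG listed by its regimes and their neighbor relation, deciding whether a specified edge is identified is coNP-complete. This holds even when $\mathcal Z$ is a tree in the plane and all neighbors differ in at most two edges.*

The proof is in Appendix E.

## 5 RELATED WORK

The closest algorithmic work concerns fixed DAGs. Shiragur et al. (2024) recover a coarsening of the graph with polynomially many tests by growing ancestral sets. Franquesa Monés et al. (2026) obtain the full essential graph with $p^{O(s)}$ tests. Our use of certified ancestral sets follows this line. Applied to each context separately, the latter bound is exponential in the largest undirected clique of *any* context. For bounded $\Delta$, Theorem 1 pays only for cliques present in *all* contexts.

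Several tools are borrowed. The properties of minimal separators are classical (Tian et al., 1998), and Claassen and Heskes (2011) use them to infer ancestral relations. The tests in (T1) are those of the unshielded triple rule of Colombo et al. (2012). Hiding one missing edge in a clique is the lower bound device of Zhang et al. (2024). Rule (R2) is a fixed-DAG implication of the kind studied by Meek (1995). To our knowledge, the transport of separators, the VC bound from broken triangles, and the completeness of (R0)–(R3) are new.

Other work obtains orientations from interventions or from assumptions on how mechanisms change (Tian and Pearl, 2001; Hauser and Bühlmann, 2012; Huang et al., 2020). In our setting every mechanism may change at every step. Ni et al. (2019) and Chang and Taskin (2026) assume one order for all contexts. Oates et al. (2016) penalize differences between related graphs and solve an integer program. Back and Choi (2026) propose a Bayesian model for spatially varying orders, and note the absence of an identifiability guarantee in Thompson et al. (2024).

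## 6 SUMMARY

For gradual sequences with boundedly many changes per step, the exponential cost of learning from an independence oracle is confined to the cliques that never break. For stepwise continuous contextual DAGs, a 2-SAT instance determines exactly which directions are identified. We have not determined the optimal dependence on $\Delta$. Latent variables, and guarantees from a single observation per context, also remain open.

## A PROOF OF PROPOSITION 1

We claim that $\mathcal M(G)$ consists of all continuous positive definite $\Sigma$ such that $N(0,\Sigma(z))$ is Markov to $G(z)$ for every $z$. Every member of $\mathcal M(G)$ has this property.

Conversely, given such a $\Sigma$, define weights and noise variances by regressing each node on its parents. Let $z_n\to z$, and consider any subsequence on which $G(z_n)$ equals a fixed DAG $D$. Openness gives $G(z)\subseteq D$. Regression on the parents in $D$ is continuous in $\Sigma$. At $z$ it agrees with regression on the parents in $G(z)$, because the additional regressors are nondescendants. The parameters are therefore continuous, which proves the claim.

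Pointwise Markov equivalence thus implies equal models. For the converse, any weights supported on $G(z_0)$ extend continuously, by multiplying them by a bump function near $z_0$. Evaluating $\mathcal M(G)$ at $z_0$ therefore gives the whole Gaussian model of $G(z_0)$. That model contains a faithful distribution (Spirtes et al., 2000), so it determines the d-separations.

On a regime, the two directions of a skeleton edge occupy disjoint relatively open sets that cover the regime. By connectedness, one of them is empty. If regime $s$ meets the closure of $t$, openness gives $G_s\subseteq G_t$, so neighbors agree on shared edges. The same holds for every equivalent $G'$.

Finally, choose equivalent DAGs $G'_t$ that agree across neighbors. By finiteness, a small neighborhood of $z\in s$ meets only regimes $t$ whose closure contains $z$. For these regimes $G'_s\subseteq G'_t$, so $G'$ is continuous. ∎

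## B PROOF OF THEOREM 1

### B.1 Preliminary Lemmas

We use three published results.

- **Moralization** (Lauritzen et al., 1990). The moral graph of an ancestral set joins any two members of $\{y\}\cup\mathrm{pa}(y)$, for each $y$ in the set. We have $a\perp b\mid S$ exactly when $S$ separates $a$ from $b$ in the moral graph of $\mathrm{an}(S\cup\{a,b\})$. Separation in the moral graph of a larger ancestral set is therefore sufficient.
- **Essential graphs** (Andersson et al., 1997). An essential graph has no partially directed cycle. Each of its arrows $x\to u$ lies in an induced subgraph of one of four forms: (a) $w\to x\to u$; (b) $x\to u\leftarrow w$; (c) a triangle with $x\to w\to u$; (d) $w_1\to u\leftarrow w_2$ together with $w_1-x-w_2$.
- **Sauer's lemma** (Sauer, 1972). A family of subsets of at most $p-1$ points that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom{p-1}{i}\le p^d$ members.

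**Lemma 1.** *The following hold in any DAG.*

*(i) If $a\perp b\mid Z$, $Y\subseteq Z$, and no single node of $Z\setminus Y$ can be dropped, then $Z\subseteq\mathrm{an}(Y\cup\{a,b\})$.*

*(ii) If $a\perp b\mid M$ and no single node can be added, then $M\cup\{a,b\}$ is the ancestral set $A^*$ of all nodes that do not descend from a common child of $a$ and $b$.*

*(iii) If $a\perp b\mid S$ and $y\in\mathrm{an}(a,b)\setminus(S\cup\{a,b\})$, then $y\perp a\mid S$ or $y\perp b\mid S$.*

*(iv) If $\mathrm{pa}(v)\subseteq Q\subseteq V\setminus\mathrm{de}(v)$ and $x\notin\mathrm{pa}(v)\cup\mathrm{de}(v)$, then $x\perp v\mid Q\setminus\{x\}$.*

*Proof.* (i) Otherwise, take the topologically last $y\in Z\setminus\mathrm{an}(Y\cup\{a,b\})$. It is an ancestor of no other member of $Z\cup\{a,b\}$. Dropping it replaces the relevant moral graph by a subgraph that omits $y$, so separation persists.

(ii) Adding an ancestor of $A=M\cup\{a,b\}$ leaves the moral graph unchanged and preserves separation. Hence $A$ is ancestral. For an ancestral set containing the nonadjacent pair $a,b$, its other nodes separate the pair exactly when it contains no common child. Thus $A\subseteq A^*$. If the inclusion were strict, the first node of $A^*\setminus A$ could be added.

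(iii) Remove $S$ from the moral graph of $\mathrm{an}(S\cup\{a,b\})$. The node $y$ cannot then be connected to both $a$ and $b$.

(iv) The only neighbors of $v$ in the relevant moral graph are its parents. ∎

**Lemma 2.** *Suppose that (T1) and (T2) delete nothing.*

*(i) If $a-y-b$ is an induced path of $H_t$, then $y\in S^t_{ab}$ if and only if $y\in\mathrm{an}_t(a,b)$.*

*(ii) If $|s-t|=1$ and $ab\in H_t\setminus H_s$, then $a$ and $b$ are adjacent in $G_t$. Consequently, $H_s$ and $H_t$ differ in at most $\Delta$ edges.*

*Proof.* Part (i) follows from Lemma 1(i) and (iii).

For (ii), fix a common topological order of $G_s$ and $G_t$. Suppose there is a counterexample, and choose one with $a<b$ and $b$ as early as possible. Let $B$ be the set of ancestors of $\{a,b\}$ in $G_s\cup G_t$. No node of $B$ comes after $b$, so $B\subseteq A^s_{ab}$ by Lemma 1(ii).

Call an edge *new* if it lies in $G_t\setminus G_s$ and its head is in $B$. For each new edge, put its tail in $Y$, or its head if the tail is $a$. Then $|Y|\le\Delta$. We also have $Y\subseteq B\setminus\{a,b\}$, because $b$ is last in $B$ and is not adjacent to $a$ in $G_t$.

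A directed path to $\{a,b\}$ in $G_s\cup G_t$ stays in $G_s$ until it reaches the tail of a new edge. Hence $\mathrm{an}_s(Y\cup\{a,b\})=B$. By Lemma 1(i), the set $Z$ that (T2) computes for this $Y$ satisfies $Y\subseteq Z\subseteq B$. It separates $a$ from $b$ in the moral graph $\Gamma$ of $B$ in $G_s$.

The set $B'=(B\cap I)\cup U$ is ancestral in $G_t$ and contains every node appearing in test (2). That test reported dependence. So the moral graph of $B'$ in $G_t$ has a simple path from $a$ to $b$ on which every node other than $a$ lies outside $Z\cup U$.

Each edge of this path joins two members of $\{y\}\cup\mathrm{pa}_t(y)$ for some $y\in B'$. If $y$ were in $U$, both ends would be in $U$. Hence $y\in B\cap I$. If the edge is absent from $\Gamma$, one of its ends is the tail of a new edge into $y$. That end is not in $Y$, so it is $a$, and then $y\in Y$.

Some edge of the path is absent from $\Gamma$, and we have shown that it can only be the first edge $au$. Since $u\notin Y$, we have
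$$a\to y\leftarrow u\ \text{ in }G_t,\qquad y\in Y\cap I,\qquad u\notin U.$$
In particular, $a$ and $u$ both precede $b$.

The rest of the path joins $u$ to $b$ in $\Gamma-Z$. Therefore $a\perp_su\mid Z$, and since (T2) ran this test, $au\notin H_s$. An edge between $a$ and $u$ in $G_t$ would be new and would place $u$ in $Y$, so there is none. By the choice of $b$, it follows that $au\notin H_t$.

The stored set $A^t_{au}$ contains $a$ and $u$ but not $y$. If it contains $b$, then $y\notin I$. If it does not, then $u\in U$. Both are contradictions. ∎

For the rest of this appendix, we consider states in which (T1) and (T2) delete nothing. These are the only states in which (T3) runs.

Call $v$ **resolved at $t$** if every member of $\mathrm{ne}_t(v)$ is a parent or a descendant of $v$ in $G_t$. If $v$ is resolved at both $t$ and $t+1$, then
$$x\in\mathrm{pa}_t(v)\iff x\in\mathrm{pa}_{t+1}(v)\qquad\text{for all }x\in\mathrm{ne}_t(v)\cap\mathrm{ne}_{t+1}(v).\tag{4}$$
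Indeed, a parent in one graph precedes $v$ in the common order, so it is not a descendant in the other.

**Lemma 3.** *Let $s$ be a witness for $(t,v,\{x,y\})$. If $v$ is resolved at every index between $s$ and $t$ inclusive, then $\mathrm{pa}_t(v)$ obeys the witness.*

*Proof.* Suppose first that $xy$ is missing at $s$. By (4), the parents of $v$ among $x,y$ are the same at $s$ and $t$. We apply Lemma 2(i). If $v\in S^s_{xy}$, then $v$ is an ancestor of $x$ or $y$, so they are not both parents. Otherwise neither is a descendant of $v$, so both are parents.

Suppose next that $vx$ is missing. Let $s'$ be the index next to $s$ in the direction of $t$. By (4), the parent status of $x$ is the same at $s'$ and $t$, and that of $y$ is the same at $s$, $s'$ and $t$.

If $y\notin S^s_{vx}$, then $y\notin\mathrm{an}_s(v,x)$, so $y$ is not a parent. This excludes $\{y\}$. If $y\in S^s_{vx}$, then $y\in\mathrm{an}_s(v,x)$. Should $x$ be a parent at $s'$, then $y$ precedes $v$ in the common order of $G_s$ and $G_{s'}$, so $y$ is a parent too. This excludes $\{x\}$. ∎

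**Lemma 4.** *We have $|\mathcal F(u)|\le p^{k-1}$ and $|\mathcal L_t(v,P)|\le p^\Delta$. Given the witnesses, each list can be constructed in time $p^{O(k)}$.*

*Proof.* Let $X\subseteq\mathrm{ne}_t(v)$ have at least $\Delta+1$ nodes, and suppose $X\cup\{v\}$ is not a clique of some $H_r$. We claim that some pair in $X$ has a witness between $r$ and $t$.

Moving from $t$ toward $r$, let $s$ be the first index at which the set is not a clique. If no missing edge touches $v$, any missing pair has witness $s$. Otherwise $s\neq t$ and some $vx$ is missing. By Lemma 2(ii), at most $\Delta-1$ other edges are missing. Hence some $y\in X\setminus\{x\}$ is adjacent to both $v$ and $x$ in $H_s$, which proves the claim.

A pair whose witness must be obeyed cannot be shattered. So if $\mathcal F(u)$ shatters a set $X$ of size $k\ge\Delta+1$, then $X\cup\{u\}$ is a clique of $H_*$. Also $X$ is disjoint from $C(u)$. But then no member of $\mathcal F(u)$ contains $X$, a contradiction.

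A set shattered by $\mathcal L_t(v,P)$ is disjoint from $\bigcap_{r\le t}\mathrm{ne}_r(v)$. If it had $\Delta+1$ nodes, the claim would give a pair in it with a witness $s\le t$. Sauer's lemma now gives both bounds.

To construct a list, process the neighbors one at a time, keeping the subsets that satisfy all constraints on the nodes processed so far. The same argument bounds every intermediate list. ∎

**Lemma 5.** *If $x\prec u$, then $x\notin\mathrm{de}(u)$ in every DAG equivalent to $G_1$. Conversely, suppose $R$ is ancestral in $G_1$ and $H_1$ equals the skeleton on $R$. Then $x\prec u$ for every compelled edge $x\to u$ of $G_1$ with $u\in R$.*

*Proof.* The stored sets are defined through d-separations, so Lemma 1 applies to them in every equivalent DAG. This proves the first claim for $\prec_1$. By induction on its definition, $x\prec_2u$ implies that $x$ is a proper ancestor of $u$. Indeed, $x\in S^1_{wu}\subseteq\mathrm{an}(w,u)$, and $w\prec x$ excludes $x\in\mathrm{an}(w)$.

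For the converse, induct on $u$ in topological order, and for fixed $u$ on $x$ in reverse order. In each of the four forms listed above, all nodes are ancestors of $u$ and so lie in $R$.

- In (a), $w\prec x$ by induction, and every separator of $w,u$ contains $x$. Hence $x\prec_2u$.
- In (b), $A^1_{xw}$ contains $x$ but not $u$.
- In (c), $x\prec w\prec u$ by induction. If either relation is $\prec_1$, its ancestral set contains $x$ but not $u$, because $x\to w\to u$. Otherwise transitivity of $\prec_2$ applies.
- In (d), $x$ is a parent of $w_1$ or $w_2$. Hence $A^1_{w_1w_2}$ contains $x$ but not $u$. ∎

### B.2 Proof of Main Result

We first show that if $k\ge\omega$ and step 2 deletes nothing, then every node is resolved at every index. We induct along a topological order of $G_1$. Let $R$ be the set of nodes before $v$, and assume they are resolved everywhere.

Consider an edge of $H_t$ inside $R$. One end is not a descendant of the other, and is therefore its parent. Thus
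$$H_t\text{ equals the skeleton of }G_t\text{ on }R,\text{ for every }t.\tag{5}$$

**The first context.** We find $P\in\mathcal P(v)$ with $\mathrm{pa}_1(v)\subseteq P\subseteq V\setminus\mathrm{de}_1(v)$. If $v$ has no parents, take $P=\emptyset$. Otherwise let $u$ be its last parent, and put $Q=\mathrm{pa}_1(u)$.

We check that $Q\in\mathcal F(u)$. Since $u$ is resolved everywhere, $Q$ obeys all witnesses by Lemma 3 and contains $C(u)$ by Lemma 5. Lemma 5 also shows that the edges from $Q\setminus C(u)$ to $u$ are not compelled. Essential graphs have no partially directed cycles, so no edge inside $(Q\setminus C(u))\cup\{u\}$ is compelled. By (5), a clique of $H_*$ inside this set is permanent, and so has at most $\omega\le k$ nodes.

Let $P$ be the set (3) for this $u$ and $Q$. Consider a parent $x\ne u$ of $v$. If $xu\in H_1$, then $x\in Q$ by (5) and the choice of $u$. Otherwise $v\notin S^1_{xu}$, because $v\notin\mathrm{an}_1(x,u)$. Hence $P$ contains all parents of $v$.

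The set $P$ contains no descendant of $v$. This is clear for $Q\cup\{u\}\subseteq R$, and it follows from Lemma 2(i) for the remaining members.

By Lemma 1(iv), the probe $(1,v,P)$ would separate any neighbor that is neither a parent nor a descendant. It deletes nothing, so $v$ is resolved at 1. Since $P\subseteq\mathrm{ne}_1(v)$, it follows that $P=\mathrm{pa}_1(v)$.

**Later contexts.** Suppose $v$ is resolved at $1,\dots,t$. By (4) and Lemma 3, $\mathrm{pa}_t(v)\in\mathcal L_t(v,P)$. Put $X=\mathrm{pa}_{t+1}(v)\setminus\mathrm{pa}_t(v)$.

Members of $X$ precede $v$ in the common order of $G_t$ and $G_{t+1}$. They are thus neither parents nor descendants of $v$ at $t$, and so $X\subseteq\mathrm{ne}_{t+1}(v)\setminus\mathrm{ne}_t(v)$. Hence (T3) probes $(t+1,v,\mathrm{pa}_t(v)\cup X)$. This set contains every parent and no descendant of $v$ in $G_{t+1}$, so $v$ is resolved at $t+1$.

This completes both inductions. Taking $R=V$ in (5) shows that all skeletons are correct, and Lemma 2(i) then gives the v-structures.

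**Stopping.** By Lemma 5, $H_\circ$ always contains every permanent edge that is not compelled in $G_1$. The algorithm can therefore stop only with $k\ge\omega$, when its output is correct. Conversely, if it reaches step 3 with $k\ge\omega$, the skeletons are correct. By Lemma 5, $H_\circ$ then consists of exactly those edges, and the algorithm stops. Hence $k\le\max(\omega,\Delta+1)$ throughout.

**Cost.** Step 2 is started at most $N\binom p2+p$ times. All witnesses are found by one forward and one backward pass for each triple of nodes. By Lemma 4, each execution of step 2 takes $Np^{O(k+\Delta)}$ tests and time. The total is $N^2p^{O(\omega+\Delta)}$. ∎

## C PROOF OF THEOREM 2

Let $\pi$ be a uniformly random order and $K^\pi$ the complete DAG with that order. For $i<l$, let $K^\pi_{il}$ be $K^\pi$ without the edge $\pi_i\to\pi_l$.

This graph has exactly one d-separation. A separator of $\pi_i$ and $\pi_l$ must contain every other node before $\pi_l$, since each is a common parent or a mediator. It must omit every later node, since each is a common child. A fixed test therefore returns "separated" with probability at most $\big[\binom p2\binom{p-2}{l-2}\big]^{-1}$.

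We use three random sequences, each of length at most $p^2$.

- For (a), start from $K^\pi$. For each pair $j<i<l\le p-j$ in turn, move to $K^\pi_{il}$ and back. A permanent clique contains at most one of the middle nodes, so $\omega\le2j+1$.
- For (b), put $j=\lfloor p/2\rfloor-1$. Start from the empty graph and build a fixed complete DAG one edge at a time. Reach $K^\pi$ by adjacent transpositions, padding with repeats to $\binom p2$ steps. Finish at $K^\pi_{1,j+2}$.
- For (c), use the same $j$ and take the empty graph followed by $K^\pi_{1,j+2}$.

In every case $j\le l-2\le p-2-j$, so $\binom{p-2}{l-2}\ge\binom{p-2}{j}$.

Fix the random choices of an algorithm that makes at most $q$ tests. Run it while answering "dependent" at every context whose graph depends on $\pi$. The tests and output of this run do not depend on $\pi$. The true run is identical unless one of these tests is the unique separation of its graph. The fixed output names the missing pair of a given $K^\pi_{il}$ correctly with probability at most $1/\binom p2\le1/3$. The success probability is therefore at most
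$$\frac{q}{\binom p2\binom{p-2}{j}}+\frac13 .$$
Success with probability $2/3$ requires $q\ge\binom{p-2}{j}$. In (b) and (c), this is a central binomial coefficient and is at least $2^{p-2}/p$. ∎

## D PROOF OF THEOREM 3

Every equivalent contextual DAG satisfies $\Phi$. Rules (R0) and (R1) follow from Proposition 1. A violation of (R2) creates a v-structure if $c=d$, and the cycle $a\to c\to b\to d\to a$ otherwise. In (R3), $a\to c$ forces $c\to b$ in $s$ and hence in $t$, so acyclicity forces $a\to b$.

### D.1 Preliminary Lemmas

Let $(D_t)$ be any solution of $\Phi$. By (R1), and (R2) with $c=d$, each $D_t$ has exactly the v-structures of $G_t$. Since essential graphs have no partially directed cycles,
$$\text{no compelled edge lies on a directed cycle of }D_t.\tag{6}$$
Call a set *strong* if it has more than one node and induces a strongly connected subgraph of $D_t$. By (6), no edge inside a strong set is compelled.

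**Lemma 6.** *If $C$ is a strong clique and $a\notin C$ has an edge into $C$, then $a$ is adjacent to all of $C$.*

*Proof.* Let $a\to c$ with $c\in C$, and suppose that $a$ has a nonneighbor in $C$. By strong connectivity, $C$ has an edge $b\to d$ from a nonneighbor of $a$ to a neighbor of $a$. Both $c$ and $d$ are common neighbors of $a$ and $b$. They are noncolliders, because $bc$ and $bd$ are not compelled. This violates (R2). ∎

**Lemma 7.** *Every strong set is a clique.*

*Proof.* Let $K$ be a smallest counterexample. A shortest directed cycle in $K$ is chordless. A chordless cycle of length at least four in the skeleton contains a v-structure of $G_t$, so it cannot be directed in $D_t$. Hence $K$ properly contains a directed triangle.

Let $C$ be a maximal proper strong subset of $K$. It is a clique by the choice of $K$. Take a shortest directed path $x_1\to\dots\to x_r$ in $K\setminus C$ such that $x_1$ has an edge from $C$ and $x_r$ has an edge into $C$. By maximality, $K=C\cup\{x_1,\dots,x_r\}$.

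By Lemma 6, $x_r$ is adjacent to all of $C$. Since $K$ is not a clique, $r\ge2$. By minimality of $r$, the node $x_r$ points to every node of $C$, and $x_1$ points to none.

Suppose $c\in C$ and $c\to x_1$. Then $\{c,x_1,\dots,x_r\}$ is a proper strong subset of $K$, and hence a clique. If $c'\in C$ and $c'\to c$, Lemma 6 makes $c'$ adjacent to $x_1$, so $c'\to x_1$ as well. By strong connectivity, this extends to every $c\in C$. Thus $K$ is a clique, a contradiction. ∎

**Lemma 8.** *All the $D_t$ have the same strongly connected components.*

*Proof.* Since $G$ is stepwise, it suffices to show that a strong set $K$ of $D_t$ remains strong in any neighbor $s$ that differs in one edge. By (R0), this could fail only if $s$ lacks an edge $b\to a$ inside $K$. We show that this cannot happen.

Take a shortest directed path $a\to c\to\dots\to b$ in $K$. It is also present in $D_s$. If the path is $a\to c\to b$, then $c$ is a noncollider for $a,b$ in $s$, and (R3) is violated.

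Otherwise, Lemma 7 and minimality of the path give $b\to c$. Then $a\to c\leftarrow b$ is a v-structure in $s$, so $b\to c$ is compelled there. But this edge lies on the directed cycle $b\to c\to\dots\to b$ of $D_s$, contradicting (6). ∎

### D.2 Proof of Main Result

Choose any linear order on each of the common components. In every regime, reorient the edges inside each component by that order, and call the result $D'_t$.

Each $D'_t$ is acyclic, because the edges between strongly connected components form no cycle of components. Neighbors still agree on their shared edges. By Lemmas 6 and 7, an edge inside a component belongs to no v-structure, either before or after the change. Hence $D'_t$ is Markov equivalent to $G_t$. By Proposition 1, $(D'_t)$ is a continuous contextual DAG equivalent to $G$.

Now suppose that $D_t$ contains $b\to a$. If $a$ and $b$ lie in different components, this edge is unchanged. Otherwise we may choose the order with $b$ before $a$. Thus every direction that occurs in a solution of $\Phi$ occurs in an equivalent contextual DAG.

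The formula has polynomial size, and each satisfiability question takes linear time (Aspvall et al., 1979). ∎

## E PROOF OF THEOREM 4

An equivalent contextual DAG that reverses the edge is a certificate checkable in polynomial time. The problem is therefore in coNP.

For hardness, take a 3-CNF formula $\varphi$ and a new variable $y$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
$$(\neg y\vee\ell_1\vee w)\wedge(\neg w\vee\ell_2\vee\ell_3),$$
with a fresh variable $w$. The resulting formula $\psi$ is satisfied by the all-false assignment. It has a solution with $y$ true exactly when $\varphi$ is satisfiable.

Represent the variables of $\psi$ by disjoint edges that are present in every regime. The two ends of a variable's edge are its two literals, and a literal is true when it is the tail. A root regime contains only these edges.

For each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\psi$, take new nodes $c_1,c_2,c_3$, with indices modulo 3. Add seven regimes:

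- $\tau$ has the variable edges and the triangle $c_1c_2c_3$;
- $r_i$, for $i=1,2,3$, has the variable edges and $c_ic_{i+1}$;
- $r_i'$ has the edges of $r_i$ and the link $\ell_ic_i$.

Join $r_1$ to the root, and join each $r_i$ to $\tau$ and to $r_i'$. This is a tree in which neighboring skeletons are nested and differ in at most two edges. Draw it in the plane, and assign the interior of each segment to its denser end.

Consider acyclic orientations that have no v-structures and agree across neighbors. In $r_i'$, the head of the link has no other parent. So either $\ell_i$ is true or $c_i\to c_{i+1}$. Since the triangle is acyclic, some $\ell_i$ is true. Every such orientation therefore encodes a solution of $\psi$.

Conversely, every solution of $\psi$ extends to such an orientation. In each clause, choose one true literal $\ell_i$ and orient $c_{i+1}\to c_i\to\ell_i$. For the other two indices $j$, orient $\ell_j\to c_j\to c_{j+1}$.

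Let $G$ be the orientation obtained in this way from the all-false assignment. It is continuous. By Proposition 1, its equivalence class consists of exactly the orientations considered above. The edge of $y$ is therefore identified if and only if $\varphi$ is unsatisfiable. ∎
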